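# TONIC: Tight Trade-offs Between Buffer, Prediction, and Bitrate Switching in Video Streaming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive bitrate (ABR) controller has two resources for avoiding bitrate switches: throughput predictions and buffer space, which in live streaming costs latency. We determine what each is worth in the time-based model of Chen et al. (SIGCOMM 2024). Consider a controller that has buffer $B$, sees $K$ steps ahead, and never rebuffers. Suppose a clairvoyant player with buffer $b\le B$ can play an $N$-step session with total switching $\Sigma$, where $1\le\Sigma\ll N/K^2$. For $B/b\notin\{2,3,\dots\}$, we prove that the optimal worst-case switching of the controller is
$$\Theta\big((N/K^2)^{1/k}\,\Sigma^{1-1/k}\big),\qquad k=\lfloor B/b\rfloor+1 .$$
We also find the exact exponent for every $p$-th power switching cost, $p\ge1$. No fixed prediction horizon and buffer give a constant competitive ratio. In contrast, a buffer of order $\log N$ gives a constant ratio with no predictions, and this order is necessary. On a ladder of $M$ bitrates, we prove analogous tight bounds that do not depend on $N$, and the critical buffer has order $\log M$.

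**KEYWORDS:** Adaptive bitrate streaming, online control, resource augmentation

## 1 INTRODUCTION

A video player must deliver high quality, avoid rebuffering, and keep its bitrate steady while the network throughput changes. Every change in throughput is either absorbed by the buffer or passed on to the viewer as a change in bitrate. The problem is hardest in live streaming, where each second of buffer puts the viewer one more second behind the event.

Chen et al. [1] showed the practical importance of switching. Their controller SODA sharply reduced switching in production and lengthened viewing sessions. They also proved that it nearly minimizes a weighted sum of distortion, switching, and a penalty for leaving a target buffer level. They left open what can be achieved as buffers shrink.

Behind that question is a more basic one. *How much switching is unavoidable for a controller that must not rebuffer, and should a provider reduce it with longer predictions or with more buffer?*

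**Our Contributions.** We answer this question with matching upper and lower bounds. The upper bounds come from a family of **t**ube-following **o**nline **n**ested **i**nterpolation **c**ontrollers (TONIC).

1) **The Optimal Switching Cost.** We determine the minimax switching cost up to constant factors, jointly in the session length, the prediction horizon, and the clairvoyant cost (Theorem 4.1). Its exponent is a staircase in the buffer ratio $B/b$ and drops at each integer (Table 1).
2) **Buffer Replaces Prediction.** A logarithmic buffer is necessary and sufficient for a constant competitive ratio. One controller, using no predictions, achieves this for all power costs at once (Theorem 4.2).
3) **Quality at No Extra Cost.** The same staircase gives the minimax dynamic regret for distortion plus switching, with zero rebuffering (Corollary 4.3).
4) **Finite Bitrate Ladders.** Both the staircase and the logarithmic threshold persist when bitrates are discrete (Theorem 5.1).

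**Table 1: Order of the optimal competitive ratio for switching.**

| $B/b$ | Absolute cost | Quadratic cost | Absolute cost, $M$ bitrates |
|---|---|---|---|
| $(1,2)$ | $(N/K^2)^{1/2}$ | $(N/K^4)^{3/4}$ | $M/K$ |
| $(2,3)$ | $(N/K^2)^{1/3}$ | $(N/K^4)^{3/7}$ | $M/K$ |
| $(3,4)$ | $(N/K^2)^{1/4}$ | $(N/K^4)^{3/8}$ | $(M/K)^{1/2}$ |
| $(4,5)$ | $(N/K^2)^{1/5}$ | $(N/K^4)^{3/11}$ | $(M/K)^{1/2}$ |
| Buffer for ratio $O(1)$, $K$ fixed | $\log N$ | $\log N$ | $\log M$ |

## 2 THEORY GAPS, OPPORTUNITIES, AND REQUIREMENTS

**Theory Gaps.** Existing guarantees do not compare a controller's switching with the least switching that the network permits.

- BOLA [2] has a utility guarantee under stationary throughput. Switching is not part of its objective.
- With exact predictions, SODA is $(1+O(\rho^K))$-competitive for some $\rho<1$ [1, Theorem A.3]. Its benchmark also pays the buffer penalty, and so has a reason to switch even when a constant bitrate would play without interruption.

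The penalty makes the objective strongly convex in the buffer level, which drives the exponential rate. A viewer, however, experiences only distortion, switching, and stalls. For these quantities, we show that the benefit of prediction is polynomial in $K$.

**Opportunities.** If progress is measured in downloaded data, the buffer constraint becomes a tube around a curve that the network reveals online. The controller must draw a curve inside this tube, and switching is the bending of that curve. A wider tube lets the controller follow a *forecast* of the network's curve. Since the forecast is known in advance, buffer can be converted into lookahead.

**Requirements.** We ask for controllers that never rebuffer, make no statistical assumptions, and are optimal up to constant factors among all controllers, including randomized ones.

## 3 TONIC OVERVIEW

### 3.1 Problem Formulation

We use the time-based model of [1] with unit time steps. Fix
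$$0<r_{\min}<\omega_{\min}<\omega_{\max}<r_{\max}.$$
A *trace* is any sequence of throughputs $\omega_1,\dots,\omega_N\in[\omega_{\min},\omega_{\max}]$. The action $u_n$ is the inverse bitrate and lies in $\mathcal U=[u_{\min},u_{\max}]=[1/r_{\max},1/r_{\min}]$. The buffer level obeys
$$x_n=x_{n-1}+\omega_nu_n-1. \tag{1}$$
A schedule is *$B$-feasible* if $0\le x_n\le B$ for $0\le n\le N$. For $p\ge1$, its switching cost is
$$S_p(u)=\sum_{n=1}^{N-1}|u_{n+1}-u_n|^p .$$
The analysis in [1] uses $p=2$. The *benchmark* $S_p^*$ is the least switching cost of a $b$-feasible schedule that knows the whole trace and chooses its own $x_0$.

A *$(B,K)$-controller* knows $N$ and $b$, starts at $x_0=B/2$, and chooses $u_n$ from $\omega_1,\dots,\omega_{n+K-1}$. It must be $B$-feasible on every trace. Thus $K=0$ means no predictions. Its *competitive ratio* is the supremum over traces of $S_p(\mathrm{ALG})/(1+S_p^*)$. A randomized controller must be feasible almost surely and is charged its expected cost.

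We assume $B\ge b>0$. Positive constants $c,C$ may depend on $p,b,B$ and the four range parameters. They never depend on $N$, $K$, the trace, or the quantities $\lambda,\Sigma,M$ below. In Theorems 4.2 and 5.1(b), they are also independent of $B$.

### 3.2 Control Mechanism

TONIC is a stack of layers whose time scales grow by a factor $\lambda$. Each layer forecasts its input and passes the forecast to the next, slower layer. While the forecast is accurate, the layer copies the slower layer's output.

When the forecast misses by slightly more than $b$, the layer raises an alarm and temporarily tracks its input directly. An alarm certifies that the benchmark has recently switched, and this pays for the reaction. Each additional layer uses slightly more than $2b$ of buffer.

## 4 THEORETICAL GUARANTEES

### 4.1 Exact Predictions

Let $q=\lfloor B/b\rfloor$ and define
$$\alpha=2p-1,\qquad e_q=\begin{cases}pq,&q\text{ even},\\ p(q-1)+1,&q\text{ odd},\end{cases}\qquad \theta=\frac{\alpha}{\alpha+e_q}.$$
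For $p=1$, this gives $\theta=1/(q+1)$.

**Theorem 4.1.** *Let $K\ge2$ and $B/b\notin\{2,3,\dots\}$.*

*(a) For every integer $\lambda\ge1$, there is a deterministic $(B,K)$-controller that satisfies, on every trace,*
$$S_p(\mathrm{ALG})\le C\Big(\lambda^{\alpha}(1+S_p^*)+\frac{N}{K^{2p}\lambda^{e_q}}\Big).$$

*(b) If $1\le\Sigma\le cN/K^{2p}$, then every $(B,K)$-controller, even a randomized one, has a trace on which $S_p^*\le\Sigma$ and*
$$S_p(\mathrm{ALG})\ge c\,(N/K^{2p})^{\theta}\,\Sigma^{1-\theta}.$$

Choosing $\lambda=\lceil (N/(K^{2p}\Sigma))^{1/(\alpha+e_q)}\rceil$ in (a) matches (b). Taking $\Sigma=1$ shows that the optimal competitive ratio is $\Theta((N/K^{2p})^\theta)$ when $N/K^{2p}$ is large. The theorem includes the setting of [1], namely $B=b$ and $p=2$, where this ratio is $\Theta(N^{3/4}/K^3)$.

To see why a staircase arises, consider a fluctuation that would move the buffer by $b$. The benchmark can ignore it if it is the last one in its direction. A controller that reacts may therefore be paying for nothing. A controller that waits loses $b$ of room, and the adversary continues with a faster fluctuation. The integer part of $B/b$ determines how often the controller can afford to wait. The proofs are in Appendices A–C.

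### 4.2 No Predictions

**Theorem 4.2.** *(a) If $B\ge C\log(2N)$, there is a deterministic $(B,0)$-controller with $S_p(\mathrm{ALG})\le C(1+S_p^*)$ on every trace. Neither the controller nor the required buffer depends on $p$.*

*(b) If a possibly randomized $(B,K)$-controller with $K\ge1$ has competitive ratio $R$, then $B\log(2+R)\ge c\log(N/K^{2p})$.*

With a fixed buffer, a constant ratio requires a prediction horizon of order $N^{1/(2p)}$. Logarithmic latency achieves the same goal without a predictor. The proof is in Appendix D.

### 4.3 Video Quality

The distortion cost of [1] is $D(u)=\sum_n\omega_nf(u_n)$ with $f(u)=u\,v(1/u)$. We assume that $f$ is convex and twice continuously differentiable. This covers $v(r)=1/r$ and $v(r)=\log(r_{\max}/r)$.

**Corollary 4.3.** *Fix $f$ and $\gamma>0$, on which constants may now depend. Take $B,K,\Sigma$ as in Theorem 4.1(b) with $p=1$. Over traces with $S_1^*\le\Sigma$, the minimax dynamic regret for the cost $D+\gamma S_1$, against the best $b$-feasible schedule, is*
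$$\Theta\big((N/K^2)^{1/(q+1)}\,\Sigma^{q/(q+1)}\big).$$

The reason is that any feasible schedule with little switching has nearly optimal distortion (Appendix E).

## 5 FINITE BITRATE LADDERS

Now restrict both the controller and the benchmark to a set $\Lambda\subset\mathcal U$ of $M$ actions, called *rungs*. We assume that $\Lambda$ contains both endpoints of $\mathcal U$ and has gaps in $[\delta,g\delta]$ for a fixed $g$, on which constants may depend. Arithmetic and geometric ladders qualify, and $M=\Theta(1/\delta)$. Let $p=1$, and take the supremum in the competitive ratio over all $N$ as well.

**Theorem 5.1.** *Let $M\ge C$.*

*(a) If $2m-1<B/b<2m+1$ for an integer $m\ge1$, and $2\le K\le cM$, the optimal competitive ratio is $\Theta((M/K)^{1/m})$.*

*(b) If $B\ge C\log M$, some $(B,0)$-controller has ratio $O(1)$. Conversely, ratio $R$ with $K\ge1$ requires $B\log(2+R)\ge c\log(M/K)$.*

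The upper bounds are deterministic, and the lower bounds allow randomization. The proof is in Appendix F.

## 6 RELATED WORK

### 6.1 Adaptive Bitrate Streaming

Buffer-based controllers [2, 3] and predictive controllers [1, 4] represent the two resources that we compare. Learn2Adapt [5] has a regret bound against a fixed distribution over bitrates, proved with its switching limit turned off. We know of no earlier tight bound on switching in terms of buffer size and prediction horizon.

### 6.2 Traffic Smoothing

The tube picture is classical in offline video smoothing [6], and Sen et al. [7] studied windowed online versions. Lifshits and Setterqvist [8] compare offline and adaptive paths in a tube around Brownian motion, with a cost on the first derivative.

The closest competitive results are by Bar-Noy, Mansour, and Schieber [9], on bandwidth allocation against a more constrained offline player, and by Yi and Zhang [10], on online tracking. Both count changes and obtain logarithmic ratios. We charge for the size of each change, as the analysis in [1] does, and obtain a different law.

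### 6.3 Smoothed Online Convex Optimization

Convex body chasing [11, 12] charges for first differences, whereas our problem charges for second differences. Shi et al. [13] allow second differences, but require strongly convex hitting costs, and their ratio diverges as the curvature vanishes. The predictive control analysis in [14] relies on decaying perturbation bounds. Lechowicz et al. [15] study storage with switching costs added to purchasing costs.

We borrow several ideas. Trading resources for clairvoyance follows [16]. Lazy projection appears in [17], and averaging overlapping plans appears in [18]. We join plans with a partition of unity, as in Whitney's extension theorem [19]. Appendix D is inspired by wavelet thresholding [20]. Removing randomness by averaging follows [21].

## 7 LIMITATIONS AND FUTURE WORK

We do not determine the exponent at $B/b=2,3,\dots$. By monotonicity in $B$, it lies between the two adjacent steps. Our constants are not optimized, and we have not evaluated TONIC empirically. The upper bounds in Theorems 4.1 and 5.1(a) use exact predictions. Like the theory in [1], our model excludes outages and pauses in downloading, and it measures the size of switches rather than their number.

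## 8 CONCLUSION

Buffer and prediction play different roles in smooth streaming. A prediction horizon $K$ replaces the session length $N$ by $N/K^{2p}$ in the optimal switching cost. Each additional multiple of the benchmark's buffer lowers the exponent, and logarithmically many multiples make prediction unnecessary up to a constant factor.

## A PROOF OUTLINE

This appendix states four lemmas and derives Theorem 4.1(a) from them. The lemmas are proved in Appendix B.

### A.1 Tracking in a Tube

Rescale the unit of data so that $\omega_{\min}=2$. Fix $\omega^\circ$ in the middle third of $[\omega_{\min},\omega_{\max}]$, let $u^\circ=1/\omega^\circ$, and set $\omega_n=\omega^\circ$ for $n\notin\{1,\dots,N\}$. Let $s_0=0$ and $s_n-s_{n-1}=\omega_n$. The *network curve* $T$ is the piecewise linear function with $T(s_n)=n$.

A *curve* is a continuous function on $\mathbb R$ whose second derivative is a locally finite measure. We write $f'$ for the right derivative. For an interval $I$, define
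$$E(f;I)=\sum_{j\in\mathbb Z}\Big(|f''|\big(I\cap[j,j+1)\big)\Big)^p,\qquad E(f)=E(f;\mathbb R).$$
Hölder's inequality gives
$$|f''|(I)^p\le(|I|+2)^{p-1}E(f;I), \tag{2}$$
and $E(f;I)\le\int_I|f''|^p$ when $f''$ is a function. If intervals $I_i$ have bounded overlap, then $\sum_iE(f;I_i)\le CE(f)$.

We use the following terms.

- A *target* is a curve equal to $u^\circ s$ for $s\le0$.
- A *$w$-witness* of a curve $T$ is a curve $G$ with $|G-T|\le w/2$. Witnesses appear only in the analysis.
- A curve $U$ computed from $T$ has *lookahead $d$* if, for every $s$, its restriction to $(-\infty,s]$ is determined by $T$ on $(-\infty,s+d]$.
- For an integer $h\ge1$, an *$h$-cell* is an interval $[jh,(j+1)h)$. *Node* $j$ is the point $jh$, and its *window* is $W_j=[(j-1)h,(j+1)h]$.

Fix a smooth $\varphi\ge0$ supported in $[-3/4,3/4]$ with $\sum_j\varphi(s-j)=1$. At scale $h$, put $\varphi_j(s)=\varphi(s/h-j)$.

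**Lemma A.1 (From curves to controllers).** *Let $T$ be the network curve.*

*(i) $T$ has a $b$-witness $G$ with $E(G)\le S_p^*+C$.*

*(ii) Let $U$ be a curve with $|U-T|\le B/2$, and put $\bar u_n=(U(s_n)-U(s_{n-1}))/\omega_n$. There is a $B$-feasible schedule $u$ with $x_0=B/2$ and*
$$S_p(u)+\sum_{n=1}^N|u_n-\bar u_n|^p\le C\big(1+E(U;[0,s_N])\big). \tag{3}$$
*The action $u_n$ depends only on $\omega_1,\dots,\omega_n$ and on $U$ up to $s_n$.*

*(iii) Suppose also that $U'\in\mathcal U$, $U(0)=0$, and $|U-T|\le B/2-\omega_{\max}u_{\max}$. Then $u_n$ can be computed from $\omega_1,\dots,\omega_{n-1}$ and $U$ up to $s_{n-1}$, and the constant in (3) is independent of $B$.*

### A.2 Forecasts

For $\varepsilon\in(0,1]$, fix a smooth kernel $\kappa$ supported in some interval $[2,a]$, with
$$\int\kappa=1,\qquad\int t\,\kappa(t)\,dt=0,\qquad\int|\kappa|\le1+\varepsilon.$$
For example, take a smooth density $\kappa_0$ on $[2,3]$ with mean $m_0$, and let $\kappa=(1+\frac\varepsilon2)\kappa_0-\frac\varepsilon2\kappa_0(\cdot-2m_0/\varepsilon)$. The *forecast* at integer scale $H$ is
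$$P_Hf(s)=\int\kappa(t)f(s-Ht)\,dt .$$
It reproduces affine functions, maps targets to targets, and depends only on $f$ up to $s-2H$.

For an $H$-cell $J$, let $J^+$ be the set of points within $(a+2)H$ of $J$. Given a witness $G$, put $\Delta_J=H^\alpha E(G;J^+)$. In the remaining lemmas, constants may also depend on $\varepsilon$ and the tube widths, but not on $h$ or $H$.

**Lemma A.2.** *Let $G$ be a $w$-witness of a target $T$, and let $F=P_HT$. Within distance $2H$ of an $H$-cell $J$,*
$$|T-F|\le(1+\tfrac\varepsilon2)w+C\Delta_J^{1/p},\qquad H|F'-G'|+H^2|F''|\le C(1+\Delta_J^{1/p}).$$
*Moreover, $P_HG$ is a $(1+\varepsilon)w$-witness of $F$, and $E(P_HG)\le CE(G)$.*

### A.3 Trading Buffer for Lookahead

At scale $h$, write $\hat E(f;I)=E(f;I)+h^{-p}\int_I|f'|^p$.

**Lemma A.3 (Lazy tracking).** *From any curve $Y$ that vanishes on $(-\infty,0]$, one can compute a curve $Z$ with lookahead $2h$ and $|Z-Y|\le w/2$ such that*
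$$\hat E(Z;I)\le C\Big(\hat E(\Gamma;I')+h^{-\alpha}\Big(1+\int_{I'}|\Gamma'|\Big)\Big).$$
*Here $\Gamma$ is any $w$-witness of $Y$, $I$ is any union of consecutive $h$-cells, and $I'$ is the set of points within $h$ of $I$. Also, $Z=0$ on $(-\infty,-h]$.*

**Lemma A.4 (One layer).** *Let $T$ be a target, $H=\lambda h$, and $F=P_HT$. The following bounds hold for every $w$-witness $G$ and every $H$-cell $J$.*

*(i) There is a curve $A$ with lookahead $2h$, $|A-T|\le w/2$, and $E(A;J)\le Ch^{-\alpha}(1+\Delta_J)$.*

*(ii) Let $V$ be a curve with lookahead $0$ and $|V-F|\le\beta'/2$. There is a curve $U$ with lookahead $2h$, $|U-T|\le\beta'/2+(1+\varepsilon)w$, and*
$$E(U;J)\le C\big(E(V;J)+\lambda^\alpha E(G;J^+)\big).$$
*If $\Delta_J=0$, then $U=V$ near $J$.*

### A.4 Proof of Theorem 4.1(a)

We prove the following claim by induction on $q$. Suppose $\beta>qw$, or $q=1$ and $\beta=w$. For all integers $h,\lambda\ge1$, one can compute from any target $T$ a curve $U$ with lookahead $2h$ and $|U-T|\le\beta/2$ such that
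$$E(U;I)\le C\big(1+\lambda^\alpha E(G)+|I|\,h^{-2p}\lambda^{-e_q}\big) \tag{4}$$
for every $w$-witness $G$ and bounded interval $I$. Let $H=\lambda h$.

For $q=1$, sum Lemma A.4(i) over the at most $|I|/H+2$ cells that meet $I$. This gives (4), since $h^{-\alpha}/H=h^{-2p}\lambda^{-1}$ and $h^{-\alpha}\Delta_J=\lambda^\alpha E(G;J^+)$.

For $q\ge2$, choose $\varepsilon$ with $q(1+\varepsilon)w<\beta$, and let $\beta'=\beta-2(1+\varepsilon)w$. We apply Lemma A.4(ii) with the following $V$.

- If $q=2$, take $V=F$. Lemma A.2 gives $E(V;I)\le C(1+E(G)+|I|H^{-2p})$. This yields (4) because $e_2=2p$.
- If $q\ge3$, let $V$ be given by the claim for $q-2$, applied to the target $F$ with parameters $(1+\varepsilon)w$, $\beta'$, $H$, and $\lambda$. Computing $V$ up to $s$ needs $F$ up to $s+2H$, and hence $T$ only up to $s$. Using the witness $P_HG$, we get
$$E(V;I)\le C\big(1+\lambda^\alpha E(G)+|I|H^{-2p}\lambda^{-e_{q-2}}\big).$$
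This yields (4) because $e_q=e_{q-2}+2p$.

In both cases, enlarging $I$ to a union of $H$-cells adds only a constant.

Finally, take $w=b$, $\beta=B$, $h=K-1$, and $I=[0,s_N]$. At step $n$, the controller knows $T$ up to $s_{n+K-1}\ge s_n+2h$. Lemma A.1(i) and (ii) complete the proof. □

## B PROOFS OF THE TRACKING LEMMAS

### B.1 Proof of Lemma A.1

(i) Take an optimal benchmark schedule, and keep its buffer level $x_n^*$ constant outside the session. Let $G$ interpolate $G(s_n)=n+x_n^*-b/2$ linearly. By (1), its slopes are the benchmark's actions, and $u^\circ$ outside the session. Each unit cell contains at most one kink, so $E(G)\le S_p^*+C$.

(ii) The levels $\bar x_n=B/2+U(s_n)-n$ lie in $[0,B]$ and satisfy (1) with actions $\bar u_n$. Also $|\bar u_{n+1}-\bar u_n|\le|U''|([s_{n-1},s_{n+1}])$. Hence $S_p(\bar u)\le CE(U;[0,s_N])$ by (2).

The actions $\bar u_n$ may lie outside $\mathcal U$. Let $u_n$ be the point of $\mathcal U$ nearest to $(\bar x_n-x_{n-1}+1)/\omega_n$. Since $1/\omega_n\in\mathcal U$, the level $x_n$ lies between $x_{n-1}$ and $\bar x_n$. So $u$ is feasible.

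Choose a constant $L$ such that $L$ consecutive actions that are all at least $u_{\max}$, or all at most $u_{\min}$, move the buffer by more than $B$. We claim that for $n>L$, the action $u_n$ lies in the convex hull of $\bar u_{n-L},\dots,\bar u_n$.

Suppose $u_n$ exceeds all of these. Then $u_n>u_{\min}$ by the choice of $L$, so $x_n\le\bar x_n$. Since $u_n>\bar u_n$, we get $x_{n-1}<\bar x_{n-1}$, which forces $u_{n-1}=u_{\max}>\bar u_{n-1}$. Repeating this argument gives $u_{n-L}=\dots=u_{n-1}=u_{\max}$, contradicting feasibility. The other direction is symmetric.

Thus $|u_{n+1}-u_n|$ and $|u_n-\bar u_n|$ are bounded by sums of at most $L+1$ neighboring increments of $\bar u$. The first $L$ steps contribute a constant. This proves (3).

(iii) Let $u_1=u^\circ$ and $u_{n+1}=u_n+(\omega_n/\omega_{\max})d_n$, where $d_n=\bar u_n-u_n$. Then $u_n\in\mathcal U$ and $\bar x_n-x_n=\omega_{\max}(u_{n+1}-u_1)$, so $u$ is feasible. Moreover,
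$$|d_{n+1}|\le|\bar u_{n+1}-\bar u_n|+(1-\omega_{\min}/\omega_{\max})|d_n|.$$
Minkowski's inequality gives $\sum|d_n|^p\le C(1+S_p(\bar u))$. Since $|u_{n+1}-u_n|\le|d_n|$, (3) follows. □

### B.2 Proof of Lemma A.2

Suppose $\ell$ is affine and $|f-\ell|\le d$ on $[s-aH,s-2H]$. Differentiating the kernel gives
$$|(P_Hf-\ell)^{(i)}(s)|\le CdH^{-i}\qquad(i=0,1,2), \tag{5}$$
with $C=1+\varepsilon$ when $i=0$.

Let $\ell$ be the tangent of $G$ at $s$. By (2), $|G-\ell|\le aH|G''|(J^+)\le C\Delta_J^{1/p}$ on $[s-aH,s]$. Apply (5) to $T$ with $d=w/2+C\Delta_J^{1/p}$, and use $|T(s)-\ell(s)|\le w/2$. This gives the pointwise bounds.

Applying (5) to $G$ gives $\int_J|(P_HG)''|^p\le CE(G;J^+)$, which we sum over $J$. Finally, $|P_H(G-T)|\le(1+\varepsilon)w/2$. □

### B.3 A Gluing Inequality

Let $I$ be an $h$-cell. Let $\chi$ be smooth, with $0\le\chi\le1$, $|\chi'|\le C/h$, and $|\chi''|\le C/h^2$. Then
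$$E(\chi f_1+(1-\chi)f_2;I)\le C\Big(E(f_1;I)+E(f_2;I)+h^{-\alpha}\sup_I|f_1-f_2|^p\Big). \tag{6}$$
To see this, let $f=f_1-f_2$ and $d=\sup_I|f|$. On $I$ we have $|f'|\le2d/h+|f''|(I)$. So, as measures on $I$,
$$|(\chi f)''|\le|f''|+C\big(d/h^2+|f''|(I)/h\big)\,ds.$$
Summing $p$-th powers over the $h$ unit cells and using (2) proves (6). The same inequality holds for $\hat E$, because $|(\chi f)'|\le|f'|+Cd/h$.

### B.4 Proof of Lemma A.3

**Construction.** Put $l_j=\max_{W_j}Y-w/2$ and $r_j=\min_{W_j}Y+w/2$. Let $Q_j$ be the closed interval between $l_j$ and $r_j$, in whichever order they occur. Set $z_j=0$ for $j<0$. For $j\ge0$, let $z_j$ be the point of $Q_j$ nearest to $z_{j-1}$. Define a *plan* $\Pi_j$ as follows.

- If $l_j\le r_j$, let $\Pi_j\equiv z_j$.
- Otherwise, consider the curves within $w/2$ of $Y$ on $W_j$. Each takes all values in $[r_j,l_j]$ there, so the infimum of $\hat E(\cdot;W_j)$ over them is positive. Choose one within a factor $2$ of the infimum, as a function of $Y|_{W_j}$.

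Set $Z=\sum_j\varphi_j\Pi_j$. It has lookahead $2h$ and vanishes on $(-\infty,-h]$. By convexity, $|Z-Y|\le w/2$.

**Cost of the plans.** In both cases, $\hat E(\Pi_j;W_j)\le2\hat E(\Gamma;W_j)$, and $\Pi_j$ takes the value $z_j$ in $W_j$. Hölder's inequality gives
$$\sup_{W_j}|\Pi_j-z_j|^p\le Ch^\alpha\hat E(\Gamma;W_j).$$
On the cell $I_j=[jh,(j+1)h)$, we also have $|\Pi_j-\Pi_{j+1}|\le w$. Using $\min(w,t)^p\le Ct$ in (6), we obtain
$$\hat E(Z;I_j)\le C\big(\hat E(\Gamma;W_j)+\hat E(\Gamma;W_{j+1})+h^{-\alpha}|z_{j+1}-z_j|\big). \tag{7}$$

**Movement of the points $z_j$.** Since $\max_{W_j}\Gamma\ge l_j$ and $\min_{W_j}\Gamma\le r_j$, there is a point $g_j\in Q_j\cap\Gamma(W_j)$. Also $|z_j-g_j|\le|Q_j|\le w+\int_{W_j}|\Gamma'|$. Because $z_j$ is a projection,
$$|z_j-z_{j-1}|+|z_j-g_j|=|z_{j-1}-g_j|\le|z_{j-1}-g_{j-1}|+\int_{W_{j-1}\cup W_j}|\Gamma'|.$$
Telescoping shows that the total movement of $z_j$ across $I$ is at most $w+C\int_{I'}|\Gamma'|$. Summing (7) finishes the proof. □

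### B.5 Proof of Lemma A.4

(i) Apply Lemma A.3 to $Y=T-F$, with witness $\Gamma=G-F$, and let $A=F+Z$. Let $J'$ be the set of points within $h$ of $J$. Lemma A.2 gives
$$E(F;J')+E(\Gamma;J')\le CH^{-\alpha}(1+\Delta_J),$$
$$\int_{J'}|\Gamma'|^p\le CH^{1-p}(1+\Delta_J),\qquad\int_{J'}|\Gamma'|\le C(1+\Delta_J).$$
Since $H\ge h$, Lemma A.3 gives the stated bound.

(ii) There is an *alarm* at $s$ if $|T(s)-F(s)|>(1+\varepsilon)w$. Call node $j$ at scale $h$ *active* if there is an alarm in $[(j-1)h-H,(j+1)h]$. Define
$$\chi=\sum_{j\text{ active}}\varphi_j,\qquad U=\chi A+(1-\chi)V.$$
This curve has lookahead $2h$. The window of an inactive node contains no alarm, so $|V-T|\le\beta'/2+(1+\varepsilon)w$ there. Every point with $\chi<1$ lies in such a window. This proves the bound on $|U-T|$.

The closure of $J$ contains $\lambda+1$ nodes. If none is active, then $U=V$ near $J$. Otherwise there is an alarm within $2H$ of $J$, and Lemma A.2 forces $\Delta_J\ge c$.

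Each alarm activates at least $\lambda+2$ consecutive nodes. Hence at most two $h$-cells of $J$ have one active and one inactive endpoint. On these cells $|A-V|\le C$, and on the others $U$ equals $A$ or $V$. By (6), part (i), and $\Delta_J\ge c$,
$$E(U;J)\le C\big(E(V;J)+E(A;J)+h^{-\alpha}\big)\le C\big(E(V;J)+h^{-\alpha}\Delta_J\big).$$
The last term equals $\lambda^\alpha E(G;J^+)$. □

## C PROOF OF THE LOWER BOUND

We prove Theorem 4.1(b). The mean action of a randomized controller defines a deterministic controller. It is feasible by linearity of (1) and costs no more by Jensen's inequality. So all our lower bounds need only treat deterministic controllers with actions in $\mathcal U$.

### C.1 Stages

Write $\omega_n=\omega^\circ(1-y_n)$. Then (1) becomes
$$x_n-x_{n-1}=\omega_n(u_n-u^\circ)-y_n. \tag{8}$$
The *displacement* over a set of steps is $\sum\omega_n(u_n-u^\circ)$. A *rest* is a run of steps with $y_n=0$.

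Let $\psi(t)=3t^2-2t^3$. A *stage* of duration $\tau$ and sign $\pm$ consists of $K$ steps with $y_n=0$, followed by the $\tau$ values
$$\pm b\big(\psi(i/\tau)-\psi((i-1)/\tau)\big),\qquad i=1,\dots,\tau.$$
These values sum to $\pm b$ and are $O(1/\tau)$. Their increments are $O(1/\tau^2)$, including the increments from and to zero. We use only $\tau\ge\tau_*=C_0K$, where the integer $C_0$ is large enough to keep all throughputs and benchmark actions in range.

The benchmark has two ways to play a stage.

- It can *follow* the stage with $u_n=1/\omega_n$. Its buffer is unchanged, and it pays at most $C\tau^{-\alpha}$.
- If its buffer is at the appropriate end of $[0,b]$, it can *absorb* the stage with $u_n=u^\circ$. It reaches the other end and pays nothing.

The controller *reacts* to a stage if its displacement over the stage has absolute value at least $\eta$. Otherwise, by (8), the stage pushes its buffer by more than $b-\eta$.

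Every stage, and every rest below, begins with $K$ steps having $y_n=0$. We may therefore choose each one after seeing the controller's actions on the previous ones.

### C.2 Episodes

Let $k=q+1$ and $m=\lfloor k/2\rfloor$, and choose $\eta>0$ with $k(b-\eta)>B$. For an integer $\lambda\ge2$, let $\tau_i=\tau_*\lambda^{m-i}$ for $0\le i\le m$. An *episode* begins with a rest of $L\tau_0$ steps, where $L$ is a large constant. It ends with the first stage to which the controller reacts. If that stage has duration $\tau_i$, the episode has *charge* $\tau_i^{-\alpha}\le1$.

**Case $k=2m$.** After the rest, play stages of durations $\tau_1,\dots,\tau_m$ that push the controller's buffer toward its nearer boundary. A reaction must occur, because $m(b-\eta)>B/2$.

During the rest, the benchmark moves to the end of $[0,b]$ from which it can absorb this sign. Using the profile $\psi$, this costs at most $C\tau_0^{-\alpha}$. It then follows all stages but the last, which it absorbs.

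**Case $k=2m+1$.** The benchmark stays at an end of $[0,b]$ during the rest. Play a stage of duration $\tau_0$ with the sign that it can absorb. Suppose the controller does not react, and let $d$ be its resulting distance from the boundary toward which it was pushed.

- If $d\le m(b-\eta)$, continue with durations $\tau_1,\dots,\tau_m$ and the same sign.
- Otherwise $B-d<(m+1)(b-\eta)$. Continue with durations $\tau_0,\dots,\tau_m$ and the opposite sign.

Either continuation forces a reaction. In each run of stages with the same sign, the benchmark follows all but the last stage and absorbs the last.

**Benchmark cost.** In both cases, the benchmark pays at most $C\sum_{j<i}\tau_j^{-\alpha}$. This is at most $C\lambda^{-\alpha}$ times the charge.

**Controller cost.** By symmetry, assume the reacting displacement is positive. The last stage has at most $2\tau_i$ steps, so one of them has
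$$u_n-u^\circ\ge\frac{\eta}{2\tau_i\omega_{\max}}.$$
By (8), the displacement over the preceding $L\tau_i$ steps is at most $B+kb$. For large $L$, one of those steps has $u_n-u^\circ\le\eta/(4\tau_i\omega_{\max})$. Both steps lie in the episode, at most $(L+2)\tau_i$ apart. By Hölder's inequality, the controller pays at least $c\tau_i^{-p}\tau_i^{1-p}$, which is $c$ times the charge.

**Length.** An episode has at most $C\tau_0$ steps. Its charge is at least $\lambda^\alpha\tau_0^{-\alpha}$ when $k$ is even, and at least $\tau_0^{-\alpha}$ when $k$ is odd. In these two cases $e_q=2pm-\alpha$ and $e_q=2pm$, respectively. Hence the length is at most $CK^{2p}\lambda^{e_q}$ times the smallest possible charge.

### C.3 Proof of Theorem 4.1(b)

Let $\lambda=\lfloor c_1(N/(K^{2p}\Sigma))^{1/(\alpha+e_q)}\rfloor$ for a small constant $c_1$. The hypothesis on $\Sigma$ lets us assume $\lambda\ge2$ and $c_1\lambda^\alpha\ge1$. Play episodes until the total charge first reaches $c_1\lambda^\alpha\Sigma$, and then rest until step $N$.

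The total charge is at most $2c_1\lambda^\alpha\Sigma$. For small $c_1$, the episodes therefore fit into $N$ steps, and $S_p^*\le2Cc_1\Sigma\le\Sigma$. The controller pays at least $c\lambda^\alpha\Sigma\ge c(N/K^{2p})^\theta\Sigma^{1-\theta}$. □

## D PROOFS FOR LOGARITHMIC BUFFERS

### D.1 Proof of Theorem 4.2(a)

**Construction.** Let $L=\lceil\log_2N\rceil$, $H_i=2^iH_0$, and $T_i=P_{H_i}T$ for $0\le i\le L$. The constants $\varepsilon$ and $H_0$ are chosen below. For $i<L$, call node $j$ at scale $H_i$ *calm* if $T$ is within $b$ of some affine function on
$$R_{i,j}=[(j-1-2a)H_i,\ (j-1)H_i].$$
Let $\chi_i$ be the sum of $\varphi_j$ over the calm nodes at scale $H_i$. Define
$$D_i=\chi_i(T_{i+1}-T_i),\qquad U=T_0+\sum_{i<L}D_i .$$
This curve has lookahead $0$, and $U(0)=0$.

**Feasibility.** On the window of a calm node, $T_i$ and $T_{i+1}$ depend only on $T|_{R_{i,j}}$. Applying (5) to both with the same affine function gives
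$$|D_i^{(r)}|\le CH_i^{-r}\quad\text{everywhere, for }r=0,1,2.$$
Since $T$ is Lipschitz, $|T_0-T|+|T_0''|\le C$. Hence $|U-T|\le C(L+1)$.

The slope $T_0'$ is within $\varepsilon$ of $[1/\omega_{\max},1/\omega_{\min}]$, and $|U'-T_0'|\le C/H_0$. Choose $\varepsilon$ small and then $H_0$ large. Then $U'$ stays in a fixed compact subset of the interior of $\mathcal U$.

**Cost.** Let $i(s)$ be the least $i<L$ such that $s$ lies in the window of a non-calm node at scale $H_i$. Set $i(s)=L$ if there is none. Near $s$, the sum telescopes to
$$U=T_{i(s)}+\sum_{i\ge i(s)}D_i.$$
If $i(s)\ge1$, then $s$ lies in a calm window at scale $H_{i(s)-1}$, so (5) bounds $|T_{i(s)}''(s)|$ by $CH_{i(s)}^{-2}$. In all cases, therefore,
$$|U''(s)|\le CH_{i(s)}^{-2}. \tag{9}$$
It follows that
$$E(U;[0,s_N])\le CNH_L^{-2p}+C\sum_{(i,j)\text{ not calm}}H_i^{-\alpha}.$$
The first term is $O(1)$. We claim that every $b$-witness $G$ satisfies
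$$\sum_{(i,j)\text{ not calm}}H_i^{-\alpha}\le CE(G). \tag{10}$$

If $(i,j)$ is not calm, then $G$ is not within $b/2$ of any affine function on $R=R_{i,j}$. So $|R|\cdot|G''|(R)>b/2$, and (2) gives $E(G;R)\ge cH_i^{-\alpha}$.

There are finitely many such intervals. Scan them in order of increasing length, and select each one that is disjoint from all those already selected. Every non-calm interval meets a selected interval of equal or smaller length. A selected interval at scale $H_i$ meets only $O(1)$ intervals at each scale $H_{i'}\ge H_i$. Since $\sum_{i'\ge i}H_{i'}^{-\alpha}\le2H_i^{-\alpha}$, the left side of (10) is at most $C\sum_{R\text{ selected}}E(G;R)\le CE(G)$.

Lemma A.1(i) and (iii) now give the theorem. The construction does not use $p$. □

### D.2 Proof of Theorem 4.2(b)

Use the stages of Section C.1 with $\eta=b/2$. Let $m=\lfloor2B/b\rfloor$, and let $\lambda\ge4\omega_{\max}/\omega_{\min}$ be an integer. Put $\tau_i=\tau_*\lambda^{m-i}$ for $0\le i\le m$, and $\tau_{-1}=(m+1)\lambda\tau_0$.

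An episode now begins with a rest of $\tau_{-1}$ steps. It continues with stages of durations $\tau_0,\dots,\tau_m$, all with the sign that the benchmark can absorb, until the controller reacts. Since $(m+1)b/2>B$, it reacts at some stage $i$. The benchmark follows the earlier stages, absorbs this one, and pays at most $C\tau_{i-1}^{-\alpha}$.

Assume the reacting displacement is positive. Some step of stage $i$ has $u_n-u^\circ\ge b/(4\tau_i\omega_{\max})$. The preceding stage, or the rest if $i=0$, has average displacement at most $b/(2\lambda\tau_i)$ per step. So one of its steps has $u_n-u^\circ\le b/(8\tau_i\omega_{\max})$. These two steps are at most $4\tau_{i-1}$ apart, and the controller pays at least
$$c\,\tau_i^{-p}\tau_{i-1}^{1-p}\ge c\lambda^p\tau_{i-1}^{-\alpha}.$$

An episode has at most $2\tau_{-1}$ steps. If $N\ge(2\tau_{-1})^{2p}$, we can play at least $\tau_{-1}^\alpha$ episodes, and then $S_p(\mathrm{ALG})\ge c\lambda^p(1+S_p^*)$. None of these constants depends on $B$.

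Choose $\lambda\le C(2+R)$ with $c\lambda^p>R$. We must then have $N<(2\tau_{-1})^{2p}$. Since $2\tau_{-1}\le CK(2\lambda)^{m+1}$, taking logarithms finishes the proof. □

## E PROOF FOR VIDEO QUALITY

We prove Corollary 4.3. Let $u$ and $\tilde u$ be $B$-feasible, and put $d_n=x_n-\tilde x_n\in[-B,B]$. Convexity, (1), and summation by parts give
$$D(u)-D(\tilde u)\le\sum_nf'(u_n)(d_n-d_{n-1})\le C(1+S_1(u)).$$
Taking $u=\mathrm{ALG}$ shows that the regret is at most $C(1+S_1(\mathrm{ALG}))$.

Now take $\tilde u=\mathrm{ALG}$, and let $u$ attain $S_1^*\le\Sigma$. This shows that the regret is at least $\gamma S_1(\mathrm{ALG})-C\Sigma$. Apply Theorem 4.1. The term $C\Sigma$ is absorbed when $N/(K^2\Sigma)$ exceeds a large constant. □

## F PROOFS FOR FINITE LADDERS

Here $p=1$ and $\delta$ is small. We choose $\omega^\circ$ so that $u^\circ\in\Lambda$.

### F.1 Rounding

**Lemma F.1.** *Fix $\zeta>0$, and let $\delta$ be small enough. Actions $u_n\in\mathcal U$ can be rounded online to $\hat u_n\in\Lambda$, using only past throughputs, so that the buffer level changes by at most $\zeta$ and*
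$$S_1(\hat u)\le C\Big(S_1(u)+\delta\sum_n\operatorname{dist}(u_n,\Lambda)\Big).$$

*Proof.* Let $d_n=\operatorname{dist}(u_n,\Lambda)$. Keep $a_n=a_{n-1}$ if $|u_n-a_{n-1}|\le2d_n$. Otherwise, and for $n=1$, let $a_n$ be a nearest rung.

Suppose an update replaces $a$ by $a'>a$. The action was at most $(a+a')/2$ when $a$ was chosen, and it now exceeds $(a+2a')/3$. Downward updates are symmetric, so $S_1(a)\le6S_1(u)$.

Let $a_n^\pm$ be the rung $\lceil g\rceil$ positions above or below $a_n$, stopping at the ends of the ladder. Then $a_n^-\le u_n\le a_n^+$ and $|a_n^\pm-a_n|\le C\delta$. Let $\xi=\sum\omega_i(\hat u_i-u_i)$ be the error accumulated so far.

Play $a_n$ until $|\xi|\ge\zeta/2$. Then make a *correction*: play $a_n^-$ if $\xi>0$, and $a_n^+$ otherwise, until $|\xi|\le\zeta/4$. Repeat. Each step changes $\xi$ by at most $C\delta\le\zeta/4$, so $|\xi|\le\zeta$ throughout.

Before each correction is a period of ordinary play with $2\omega_{\max}\sum d_n\ge\zeta/4$. Starting and ending a correction costs $O(\delta)$. During a correction, $|a^\pm_{n+1}-a^\pm_n|\le C|a_{n+1}-a_n|$. Summing these costs proves the bound. □

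### F.2 Lower Bounds in Theorem 5.1

For (a), choose $b'<b$ with $(2m+1)b'>B$. Run the construction for $k=2m+1$ in Section C.2, with $b'$ in place of $b$ and $\lambda=\lfloor(\delta\tau_*)^{-1/m}\rfloor$. Center the benchmark's buffer in $[0,b]$ and round its actions by Lemma F.1, with $\zeta=(b-b')/2$.

The benchmark's unrounded action is $u^\circ\in\Lambda$ except during followed stages. Such a stage has duration $\tau\le1/\delta$, so it adds at most $C\delta^2\tau\le C/\tau$ to the rounding bound. The rounded benchmark therefore still pays at most $C/\lambda$ times the total charge. Letting $N\to\infty$ gives a ratio of at least $c\lambda\ge c(M/K)^{1/m}$.

For (b), apply the same rounding to Section D.2 with $b'=b/2$. The ratio is at least $c\lambda$ whenever $\tau_*\lambda^{\lfloor2B/b'\rfloor}\le1/\delta$. Choose $\lambda\le C(2+R)$ with $c\lambda>R$. This condition must then fail, and taking logarithms gives the claim. □

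### F.3 Upper Bounds in Theorem 5.1

Let $S^*$ be the cost of the optimal ladder schedule, and let $G$ be its witness from Section B.1. Put $\nu=(1+S^*)/\delta$. Then $E(G)\le C\nu\delta$. Each kink has size at least $\delta$, so $G$ has at most $C\nu$ kinks.

**Lemma F.2.** *Let $\tilde T$ be a target with a $w$-witness $\tilde G$. Suppose $E(\tilde G)\le C\nu\delta$, and $\tilde G=G$ at distance more than $C/\delta$ from the kinks of $G$. For $h\le C/\delta$, one can compute from $\tilde T$ a curve $A$ with lookahead $2h$, $|A-\tilde T|\le w/2$, and*
$$hE(A)+\int|A'-\tilde G'|\le C\nu .$$
*Also, $A=\tilde T$ on $(-\infty,-h]$.*

*Proof.* Extend $\Lambda$ beyond $\mathcal U$ with spacing $\delta$, and let $H=\lceil C_1/\delta\rceil$. Let $F$ be the piecewise linear target whose slope on each $H$-cell is the rung nearest to $(P_H\tilde T)'$ at the cell's left endpoint. Put $\Gamma=\tilde G-F$, and define $\Delta_J$ using $\tilde G$.

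For all but $C\nu$ cells $J$, the curve $\tilde G$ is affine on $J^+$ with slope in $\Lambda$. On these cells, Lemma A.2 gives $|(P_H\tilde T)'-\tilde G'|<\delta/2$ for large $C_1$, so $\Gamma'=0$.

On every other cell, $|\Gamma'|\le C(1+\Delta_J)/H$. Also $\sum_J\Delta_J\le CHE(\tilde G)\le C\nu$. Hence
$$\int|\Gamma'|\le C\nu,\qquad E(\Gamma)\le E(\tilde G)+2\sum_J\sup_J|\Gamma'|\le C\nu\delta,$$
and so $E(F)\le C\nu\delta$. Lemma A.3, applied to $\tilde T-F$ with $I=\mathbb R$, gives $hE(Z)+\int|Z'|\le C\nu$. Take $A=F+Z$. □

Let $\mathcal N$ be the set of points within $C_2/\delta$ of a kink of $G$, for a large constant $C_2$. In each part of the theorem, we construct a curve $U$ with
$$E(U)\le C\lambda\nu\delta,\qquad\int_{\mathbb R\setminus\mathcal N}|U'-G'|\le C\nu. \tag{11}$$

**Part (a).** Let $h=K-1$ and $\lambda=\lfloor(h\delta)^{-1/m}\rfloor$. Choose $\zeta>0$ with $B-2\zeta>(2m-1)b$. Use the recursion of Section A.4 with $q=2m-1$ and $\beta=B-2\zeta$, but use Lemma F.2 for the innermost curve $A$.

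That curve has scale $h\lambda^{m-1}\le1/\delta$. Its witness $\tilde G$ is an iterated forecast of $G$, so the hypotheses of Lemma F.2 hold. Since $1/(h\lambda^{m-1})\le2^m\lambda\delta$, we get $E(A)\le C\lambda\nu\delta$.

Lemma A.4(ii), applied $m-1$ times, gives the first bound in (11). Outside $\mathcal N$, we have $U=A$ and $\tilde G=G$, which gives the second.

**Part (b).** Let $U_0$ be the curve of Section D.1 with $L=\lceil\log_2(1/\delta)\rceil$, so that $H_L=\Theta(1/\delta)$. Let $A$ be given by Lemma F.2 for $T$, with $w=b$ and $h=H_L$. Set
$$U=U_0+P_{H_L}(A-T).$$
This curve has lookahead $0$, and $U(0)=0$. By (5), the $r$-th derivative of the added term is $O(\delta^r)$ for $r\le2$. So $U'\in\mathcal U$ and $|U-T|\le C\log M$.

By (9) and (10),
$$\int_{\mathcal N}|U''|\le CE(G)+C\delta^2|\mathcal N|\le C\nu\delta.$$
Outside $\mathcal N$, all relevant nodes are calm, so $U=P_{H_L}A$. There we also have $G=P_{H_L}G$. Convolution with $\kappa$ increases total mass by a factor of at most $2$. Lemma F.2 therefore gives (11) with $\lambda=1$.

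**From (11) to a ladder controller.** Convert $U$ to actions $u_n$ using Lemma A.1(ii) in part (a) and Lemma A.1(iii) in part (b). Keep a buffer margin $\zeta$ on each side, with $\zeta=1$ in part (b).

At most $C\nu/\delta$ steps meet $\mathcal N$, and each has $\operatorname{dist}(u_n,\Lambda)\le C\delta$. On every other step, $G'$ is a fixed rung, so
$$\operatorname{dist}(u_n,\Lambda)\le|u_n-\bar u_n|+\int_{s_{n-1}}^{s_n}|U'-G'|.$$
Combining (3), (11), and Lemma F.1 gives $S_1(\hat u)\le C\lambda\nu\delta=C\lambda(1+S^*)$. Here $\lambda\le C(M/K)^{1/m}$ in part (a), and $\lambda=1$ in part (b). □
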